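# ON–OFF Recovery of Aggregate Consumption Plans in Continuous Time: A Cube-Root Law for Thermostatic Loads with Individual Heat Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ thermostatic loads in continuous time, with ON–OFF controls, hard comfort limits and a minimum switching period. We assume that each load heats and cools at rates bounded away from zero, and that its comfort band is not too narrow for the switching period. We prove that every power profile in the convex hull of the feasible aggregate profiles can be followed by admissible ON–OFF controls to within $O(N^{1/3})$ loads at every instant, whatever the horizon. The constant depends only on the ratio of the band-crossing time to the switching period. The exponent is optimal when the loads may have individual ambient profiles. For a family of identical units with independently timed heat gains, and horizons at least a constant times $N^{2/3}$, the convexified population can draw the constant power $N/2$, while with high probability the least ON–OFF peak is $N/2+\Theta(N^{1/3})$. The upper bound also covers a common ambient profile, for which sharpness remains open.

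## I. Introduction

A load serving entity that manages thermostatically controlled loads (TCLs) usually plans their aggregate consumption with a convex model. The plan must then be delivered by units that are either ON or OFF and cannot restart arbitrarily often. Fontes, Halder, Becerril and Kumar [1] asked whether the discrete controls can be recovered from a convexified solution. Their pulse-width construction treats each load separately and does not control the sum of the pulses. Yet the sum is what a feeder limit, a peak charge or an imbalance penalty sees.

Earlier methods give partial answers. Estimates based on the Shapley–Folkman lemma [2]–[4] grow with the number of coupling constraints, and here there is one for every instant. Independent randomization of the loads, as in [5], leaves fluctuations of order $\sqrt N$. Capacity models with cycling constraints [6], [7] give conditions that a trackable profile should satisfy. The rounding methods of [8], [9] bound a time-integrated error. We know of no published bound on the instantaneous error that is $o(\sqrt N)$ uniformly in the horizon and keeps the comfort and switching constraints exactly.

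In this paper we show that, under Assumptions A1 and A2 below, the error is $O(N^{1/3})$. We also show that this order is attained when the loads have individual heat gains. The exponent comes from a trade-off. Committing each load to one schedule for $H$ switching periods leaves a discrepancy of about $\sqrt H$. Changing schedules that often keeps about $N/H$ loads in transition. The two terms balance at $H=N^{2/3}$.

The upper bound uses the partial coloring theorem of Lovett and Meka [10], a dyadic argument of Spencer, Srinivasan and Tetali [11], and the halving idea of Lovász, Spencer and Vesztergombi [12]. These are combined with controllability in the sense of Willems [13] through a staggered recursion in time. Discrepancy with sign changes is studied in [14] for a different model, in which vectors arrive and depart.

Section II formulates the problem. Sections III and IV prove the upper and lower bounds. Section V gives the consequences for planning, and Section VI concludes the paper.

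## II. The Recovery Problem

Write $[N]=\{1,\dots,N\}$ and $[a]^+=\max\{a,0\}$. Load $i\in[N]$ is an air conditioner that draws power $P_i\in(0,P]$ when ON. Its temperature obeys
$$
\dot x_i=-\alpha_i\,(x_i-\hat x_i(t))-\beta_i u_i(t),\qquad x_i(0)=x_{i0}\in[L_i,U_i], \tag{1}
$$
where $\alpha_i,\beta_i>0$. The effective ambient temperature $\hat x_i$ is piecewise continuous and includes the internal heat gains of the house. The model of [1] has $\hat x_i=\hat x$ and $P_i=P$.

A control is a right-continuous step function $u_i:[0,T)\to\{0,1\}$. A *start* is a time in $(0,T)$ at which it jumps from $0$ to $1$. Given a minimum switching period $T_m>0$, the control is *admissible* if

- $L_i\le x_i(t)\le U_i$ for all $t\in[0,T]$, and
- any two starts are at least $T_m$ apart.

Let $\mathcal U_i$ be the set of admissible controls, and let
$$
\mathcal A=\Big\{\sum_{i=1}^N P_iu_i:\ u_i\in\mathcal U_i\Big\}.
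$$
A *plan* is an element of $\operatorname{conv}\mathcal A=\sum_iP_i\operatorname{conv}\mathcal U_i$. Every convex relaxation contains this set. The recovery problem is to approximate a plan by an element of $\mathcal A$, uniformly in time.

## III. Recovery of ON–OFF Controls: General Case

We use two assumptions. The first is a uniform version of the boundary conditions in [1].

*Assumption A1:* For each $i$ there is $\kappa_i>0$ such that, for all $t$,
$$
\alpha_i(\hat x_i(t)-U_i)\ge\kappa_i,\qquad \beta_i-\alpha_i(\hat x_i(t)-L_i)\ge\kappa_i .
$$

*Assumption A2:* For each $i$, $\;U_i-L_i\ge\beta_iT_m$.

Inside the band, the temperature therefore rises when OFF and falls when ON, at a speed between $\kappa_i$ and $\beta_i$. Set
$$
g:=6\max_i\frac{U_i-L_i}{\kappa_i}\ \ge\ 6T_m .
$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under A1 and A2, for every horizon $T$ and every plan $\bar p$, there are admissible controls $u_i$ such that*
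$$
\sup_{0\le t<T}\Big|\sum_{i=1}^NP_iu_i(t)-\bar p(t)\Big|\le \delta_N:=C\,P\Big(\frac{Ng}{T_m}\Big)^{1/3}. \tag{2}
$$

The convex hull cannot be replaced here by the larger relaxation $u_i\in[0,1]$ used in [1]. Take identical loads starting at $U$, with constant ambient temperature. That relaxation contains the control $\overline u$ that holds $x\equiv U$, whereas
$$
\beta\int_0^T(u-\overline u)\,dt=\alpha\int_0^T(U-x)\,dt+U-x(T).
$$
An admissible control is constant on a subinterval of length at least $T_m/4$ in each window of length $T_m$. Each such window thus contributes at least $\kappa T_m^2/32$ to $\int(U-x)$. The aggregate error is therefore linear in $N$.

### A. Proof of the recovery result

We need two lemmas, which are proved in the Appendix. The first joins the past of one admissible control to the future of another.

**Lemma 1.** *Assume A1 and A2. For any $u,u'\in\mathcal U_i$ and $t\in[0,T)$, some $u''\in\mathcal U_i$ equals $u$ on $[0,t)$ and $u'$ on $[t+g,T)$.*

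Call $v:\mathbb R\to[-1,1]$ a *signal* if it is a right-continuous step function with compact support.

**Lemma 2.** *Let $v_1,\dots,v_n$ be signals with at most $V\ge1$ jumps each, and let $\chi\in[-1,1]^n$. There is $\chi'\in[-1,1]^n$, with at least $n/2$ coordinates in $\{\pm1\}$, such that*
$$
\sup_t\Big|\sum_i(\chi_i'-\chi_i)v_i(t)\Big|\le C_0\sqrt V ,
$$
*where $C_0$ is absolute.*

The bound in Lemma 2 grows with the horizon. The next result removes this growth by letting a few signs change at each integer time.

**Proposition 1.** *Let $v_1,\dots,v_n$ be signals, each with at most $m\ge1$ jumps in every interval $(j,j+1)$, $j\in\mathbb Z$. Let $\chi\in[-1,1]^n$. There are functions $s_i:\mathbb R\to\{\pm1\}$, constant on each $[j,j+1)$, such that for all $j$ and all $t\in[j,j+1)$,*
$$
\Big|\sum_i(s_i(t)-\chi_i)v_i(t)\Big|+\#\{i:s_i(j)\ne s_i(j-1)\}\le C_1(nm)^{1/3}, \tag{3}
$$
*where $C_1$ is absolute.*

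*Proof.* We use induction on $n$. If $n^2\le m$, take for $s_i$ a constant sign nearest to $\chi_i$. The left side of (3) is then at most $n\le(nm)^{1/3}$.

Otherwise set $H=\lceil n^{2/3}m^{-1/3}\rceil$, so that
$$
Hm\le2(nm)^{2/3},\qquad \lceil n/H\rceil\le2(nm)^{1/3}.
$$
Let $o_i\in\{0,\dots,H-1\}$ be the residue of $i$ modulo $H$. Cut the signals at staggered times:
$$
I_{ik}=[kH+o_i,\ (k+1)H+o_i),\qquad v_{ik}=v_i\mathbf 1_{I_{ik}},\qquad k\in\mathbb Z.
$$
Each $v_{ik}$ has at most $Hm+H+1\le3Hm$ jumps. Since the cuts are at integers, it also satisfies the hypothesis of the proposition with the same $m$.

Fix $k$. Starting from $\chi$, apply Lemma 2 six times to the signals $v_{ik}$, each time on the coordinates that are still fractional. We obtain $\chi^k$ with at most $n/64$ fractional coordinates and
$$
\sup_t\Big|\sum_i(\chi_i^k-\chi_i)v_{ik}(t)\Big|\le6C_0\sqrt{3Hm}\le15C_0(nm)^{1/3}.
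$$
Apply the induction hypothesis to the fractional coordinates of $\chi^k$ and their signals $v_{ik}$. This gives sign functions $s_{ik}$ for which (3) holds with right side $\frac14C_1(nm)^{1/3}$. For the other coordinates set $s_{ik}\equiv\chi_i^k$. Finally, define $s_i=s_{ik}$ on $I_{ik}$.

Since $I_{ik}\subset[kH,(k+2)H)$, only two values of $k$ contribute on a given interval $[j,j+1)$. A sign change at $j$ is either a change of $s_{ik}$ for one of these two values, or it occurs at the left endpoint of some $I_{ik}$. The latter happens for at most $\lceil n/H\rceil$ indices $i$. The left side of (3) is therefore at most
$$
\big(30C_0+\tfrac12C_1+2\big)(nm)^{1/3}.
$$
Taking $C_1=60C_0+4$ closes the induction. ∎

*Proof of Theorem 1.* Put $m=6g/T_m$ and measure time in units of $g$.

We first treat midpoints. Consider $n$ pairs $u_\nu,u_\nu'\in\mathcal U_{i(\nu)}$, where a load may occur in several pairs. Extend
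$$
v_\nu=\frac{P_{i(\nu)}}{2P}(u_\nu-u_\nu')
$$
by zero outside $[0,T)$. It has at most $4g/T_m+7\le m$ jumps in each open unit interval. Apply Proposition 1 with $\chi=0$, and let $\tilde u_\nu$ equal $u_\nu$ where $s_\nu=1$ and $u_\nu'$ where $s_\nu=-1$.

The control $\tilde u_\nu$ need not be admissible. To repair it, begin with the control selected at time $0$. At each sign change in $(0,T)$, in increasing order, use Lemma 1 to join the current control to the newly selected one. The result $u_\nu''$ is admissible, and it equals $\tilde u_\nu$ on $[j,j+1)$ unless $s_\nu$ changes at $j$. By (3),
$$
\sup_t\Big|\sum_\nu P_{i(\nu)}\Big(u_\nu''-\frac{u_\nu+u_\nu'}2\Big)\Big|\le C_1P(nm)^{1/3}. \tag{4}
$$

Now let $\bar p$ be any plan. Approximating its convex weights by dyadic rationals, at a uniform error of at most $P$, we may suppose that each load contributes an average of $2^r$ admissible controls.

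If each load contributes an average of $2^{l+1}$ controls, pair them and apply (4) with $n=N2^l$. Each load then contributes an average of $2^l$ controls, and the aggregate moves by at most $2^{-l}C_1P(N2^lm)^{1/3}$. Do this for $l=r-1,\dots,0$. Since $\sum_{l\ge0}2^{-2l/3}<3$, the total error is at most $P+3C_1P(Nm)^{1/3}$. This proves (2). ∎

The thermal model entered only through Lemma 1. The same proof gives an error $O(P(Nm)^{1/3})$ for any devices whose admissible power profiles are step functions in $[0,P]$, can be joined in time $g$, and have at most $m\ge1$ jumps in each window of length $g$.

### B. Algorithm

Suppose the plan is given as a mixture of at most $M$ admissible controls per load. The proof amounts to the following procedure.

1. Round the weights to multiples of $2^{-r}$, where $NM\le2^r<2NM$.
2. Pair the controls of each load and compute the signs of Proposition 1.
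3. Replace each pair by one control, using Lemma 1 at the sign changes.
4. Repeat from step 2 until one control per load remains.

The recursion in step 2 has logarithmic depth. After its first level, the total length of its time windows grows by at most a constant factor per level. The procedure thus uses Lemmas 1 and 2 a number of times polynomial in $N$, $M$ and $1+T/g$. Lemma 2 is implemented by the randomized polynomial-time algorithm of [10]. We make no claim about the cost of computing the plan itself.

## IV. Sharpness: Identical Units with Random Heat Gains

Take identical units with
$$
P_i=\beta_i=1,\qquad L_i=0,\qquad U_i=1,\qquad T_m=0.95,\qquad \alpha_i=\alpha ,
$$
where $\alpha>0$ is a sufficiently small absolute constant. Let $T$ be an integer. In the construction and in Appendix C, the constants in $O(\cdot)$ do not depend on $\alpha$, $T$ or the random data.

We first describe one load. For a control $u$, let $z$ solve
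$$
\dot z=-\alpha z+u-\tfrac12,\qquad z(0)=0. \tag{5}
$$
Let $u^0$ be the indicator of $\bigcup_{k\in\mathbb Z}[k+t_0,k+t_0+\frac12)$. Choose $t_0=\frac14+O(\alpha)$ so that the corresponding solution $z^0$ is $1$-periodic. Then $z^0(t+\frac12)=-z^0(t)$, and at each start $z^0$ equals $-\zeta_\alpha$, where
$$
\zeta_\alpha=\frac{\tanh(\alpha/4)}{2\alpha}=\frac18+O(\alpha^2).
$$

Let $\theta_0,\dots,\theta_{T-1}\in[0,1]$, and set $\theta_k=0$ for all other $k$. Obtain $u^+$ from $u^0$ by delaying the $k$-th pulse by $\alpha^2\theta_k$, and put $u^-=1-u^+$. The corresponding solutions of (5) satisfy $z^-=-z^+$. Since $|\int_0^t(u^+-u^0)|\le\alpha^2$, integration by parts gives $|z^+-z^0|\le2\alpha^2$.

Let $\Lambda=t_0+\frac12\mathbb Z$ be the set of switching times of $u^0$. Let $\psi$ be the piecewise affine map that sends them to the corresponding switching times of $u^+$. For $l\in\Lambda$, the time $\psi(l)$ is a start of exactly one of $u^\pm$. Let $\zeta(l)$ be the value of the corresponding $z^\pm$ at that time, and interpolate $\zeta$ affinely. Then
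$$
\psi'=1+O(\alpha^2),\qquad \zeta=-\zeta_\alpha+O(\alpha^2),\qquad \zeta'=O(\alpha^2). \tag{6}
$$
Define a function $q$, the ambient temperature and the initial state by
$$
q(\psi(\tau))=\zeta(\tau)+0.4\operatorname{dist}(\tau,\Lambda),\qquad
\hat x=1+\frac{\frac12+\dot q+\alpha q}{\alpha},\qquad x_0=1+q(0). \tag{7}
$$
Substitution in (1) shows that $1-x=z-q$ for every control. The comfort constraint becomes
$$
0\le z-q\le1. \tag{8}
$$

We have $|\dot q|\le0.4+O(\alpha)$, so A1 holds with $\kappa=1/20$. Assumption A2 holds as well. The difference $z^\pm-q$ vanishes at the starts of $u^\pm$, increases while that control is ON, and decreases while it is OFF, at speed at most $1$. Hence (8) holds for both controls. Their starts are at least $1-\alpha^2\ge T_m$ apart, so both are admissible.

Now build $N$ such loads from independent uniform variables $\theta_{ik}\in[0,1]$. Since $\frac12(u_i^++u_i^-)\equiv\frac12$, the constant $N/2$ is a plan.

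**Theorem 2.** *There are absolute constants $\alpha,c,C'>0$ with the following property. Let $N\ge2$, and let $T\ge C'N^{2/3}$ be an integer. With probability at least $1-4e^{-N}$, every choice of admissible controls for this population satisfies*
$$
\frac1T\int_0^T\Big[\sum_{i=1}^Nu_i(t)-\frac N2\Big]^+dt\ \ge\ cN^{1/3}.
$$

The controls may be chosen with full knowledge of all the $\theta_{ik}$.

### A. Proof of the sharpness result

The first step is deterministic. It says that $u^+$ and $u^-$ minimize energy up to an additive constant, and that a load must pay for departing from them or alternating between them.

**Proposition 2.** *For every sufficiently small $\alpha>0$ there are $C_2,C_3>0$, independent of $T$ and $\theta$, with the following property. For each admissible control $u$ of the load (7), there are signs $s_0,\dots,s_{T-1}$ such that*
$$
\#\{k:s_k\ne s_{k-1}\}+\sum_{k=0}^{T-1}\int_k^{k+1}|u-u^{s_k}|\,dt\le C_2\int_0^T\big(u-\tfrac12\big)\,dt+C_3 .
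$$

The second step shows that slowly changing signs cannot cancel the random delays. For a sign array $s=(s_{ik})$, let $B(s)$ count the pairs $(i,k)$ with $s_{ik}\ne s_{i,k-1}$, and set
$$
G_k(v)=\sum_{i=1}^Ns_{ik}\big(\mathbf 1\{\theta_{ik}\le v\}-\tfrac12\big),\qquad v\in[0,1].
$$

**Lemma 3.** *Let $R=\lceil N^{1/3}\rceil$, and let $K$ be the power of two with $160N\le KR<320N$. With probability at least $1-2e^{-N}$, every sign array indexed by $i\in[N]$ and $0\le k<K$ satisfies*
$$
B(s)+\sum_{k=0}^{K-1}\int_0^1|G_k(v)|\,dv\ge c_1KN^{1/3},
$$
*where $c_1>0$ is absolute.*

Both results are proved in the Appendix.

*Proof of Theorem 2.* Fix $\alpha$ as in Proposition 2. Taking $C'\ge320$ ensures $T\ge K$. The horizon then contains $\lfloor T/K\rfloor\ge T/(2K)$ disjoint blocks of $K$ periods. By Markov's inequality, with probability at least $1-4e^{-N}$ the conclusion of Lemma 3 holds on at least half of them. On this event every sign array over the full horizon satisfies
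$$
B(s)+\sum_{k=0}^{T-1}\int_0^1|G_k|\ \ge\ \tfrac14c_1TN^{1/3}. \tag{9}
$$

Take any admissible controls. Put $d(t)=\sum_iu_i(t)-N/2$ and $X=\int_0^T[d]^+dt$. Summing Proposition 2 over the loads gives a sign array with
$$
B(s)+\sum_{i,k}\int_k^{k+1}|u_i-u_i^{s_{ik}}|\le C_2\int_0^Td+C_3N\le C_2X+C_3N. \tag{10}
$$
In particular $\int d\ge-C_3N/C_2$, and so
$$
\int|d|=2X-\int d\le2X+C_3N/C_2 .
$$

At time $t=k+t_0+\alpha^2v$ we have $u_i^+(t)=\mathbf 1\{\theta_{ik}\le v\}$, and hence $\sum_i(u_i^{s_{ik}}(t)-\frac12)=G_k(v)$. Therefore
$$
\alpha^2\sum_k\int_0^1|G_k|\le\int_0^T|d|+\sum_{i,k}\int_k^{k+1}|u_i-u_i^{s_{ik}}| .
$$
Together with (9) and (10), this gives $TN^{1/3}\le C_4(X+N)$ for an absolute constant $C_4$. If $T\ge2C_4N^{2/3}$, then $X\ge TN^{1/3}/(2C_4)$. ∎

## V. Consequences for Planning

**Theorem 3.** *Assume A1 and A2, and let $\delta_N$ be as in (2).*

1. *The infimum of the peak power over $\mathcal A$ exceeds its infimum over $\operatorname{conv}\mathcal A$ by at most $\delta_N$.*
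2. *For a cost $\int_0^Tf(t,p(t))\,dt$, with $f$ integrable in $t$ and $\ell$-Lipschitz in $p$, the corresponding gap is at most $\ell T\delta_N$.*
3. *If some plan stays at least $\delta_N$ below a time-varying feeder limit, then admissible ON–OFF controls respect that limit at every instant.*

*For the population and horizons of Theorem 2, with probability at least $1-4e^{-N}$, all three bounds have the correct order in $N$, and the infimum of the ON–OFF peak is $N/2+\Theta(N^{1/3})$.*

*Proof.* The three bounds follow by applying Theorem 1 to each plan. For sharpness, use Theorem 2 with the plan $N/2$, the cost $f(t,p)=[p-N/2]^+$, and the feeder limit $N/2+cN^{1/3}/2$. The ratio $g/T_m$ is constant in that family. ∎

No other convex relaxation has a smaller gap, since each contains $\operatorname{conv}\mathcal A$.

In the example, the gap is caused by the switching period. We have $0.02\le-q\le0.13$, so any sufficiently fast square wave with duty cycle $\frac12$ satisfies (8). Without the switching constraint, half of the loads could follow such a wave and the others its complement. The peak would then be $\lceil N/2\rceil$.

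## VI. Conclusions

Under A1 and A2, any plan in the convex hull of the feasible profiles can be delivered by ON–OFF loads to within $O(N^{1/3})$ units at all times. The bound holds for every horizon, and no comfort or switching constraint is violated. The order is attained for a constant plan and a random population of identical units.

The lower bound uses individual, discontinuous heat gains that vary on the scale of the switching period. Whether a common ambient profile permits a smaller exponent is open. We have not optimized the constants or shown that the dependence on $g/T_m$ is sharp.

## Appendix: Proof of Intermediate Results

### A. Proof of Lemma 1

Drop the index $i$. If $t+g\ge T$, take $u''=u$. Otherwise put $D=(U-L)/\kappa$ and $t_1=t+6D<T$. A *full stroke* is a passage from one comfort limit to the other under a constant control. By A1 and A2, it lasts between $T_m$ and $D$.

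*Forward extension.* Let $f$ equal $u$ on $[0,t]$ and afterwards act as a thermostat, switching only at the comfort limits. Suppose that $f$ is OFF at $t$ and next starts at time $a$. Then $u$ has a start in $(t,a]$, since otherwise its temperature would exceed $U$. So $a$ is at least $T_m$ after all earlier starts of $f$. Every other start of $f$ after $t$ is preceded by a full OFF stroke. Thus $f$ is admissible.

*Backward extension.* Let $b$ have the control and state of $u'$ from $t_1$ on. Extend it backward to $t$, continuing the mode $u'(t_1)$ and switching only at the comfort limits. Suppose that $b$ is ON at $t_1$, and let $a\le t_1$ be the start of that pulse. Then $u'$ has a start in $[a,t_1]$, since otherwise its temperature would exceed $U$ just before $a$. So all later starts of $b$ are at least $T_m$ after $a$. Every other start of $b$ up to $t_1$ is followed by a full ON stroke. Thus $b$ satisfies both constraints on $[t,T)$.

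*Junction.* Between $t$ and $t+3D$, the control $f$ completes a full ON stroke. During the following OFF stroke its temperature goes from $L$ to $U$, so it meets the temperature of $b$ at some time $t_2\le t+4D$. Let $u''$ equal $f$ before $t_2$ and $b$ from $t_2$ on.

The comfort limits hold, and all starts before $t_2$ occur no later than $t_2-T_m$. The junction creates a start only if $b$ is ON at $t_2$. In that case $b$ reaches $L$ and then makes a full OFF stroke before it starts again, because $t_2+2D\le t_1$. Hence $u''$ is admissible. ∎

### B. Proof of Lemma 2

We use [10, Theorem 4], which states the following. Let $a_B\in\mathbb R^n$ be finitely many vectors, with thresholds $\gamma_B\ge0$ satisfying $\sum_Be^{-\gamma_B^2/16}\le n/16$. For $\chi\in[-1,1]^n$ and small $\varepsilon>0$, a randomized algorithm, polynomial in the input size and $1/\varepsilon$, finds with probability at least $0.1$ a point $\chi'\in[-1,1]^n$ such that

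- $|\langle\chi'-\chi,a_B\rangle|\le\gamma_B\|a_B\|_2$ for all $B$, and
- $|\chi_i'|\ge1-\varepsilon$ for at least $n/2$ indices.

By compactness, such a point exists with $\varepsilon=0$.

List the at most $nV$ jumps of all the signals in order of time, breaking ties arbitrarily. For a block $B$ of consecutive entries, let the $i$-th coordinate of $a_B$ be the sum of the jumps of $v_i$ in $B$. This coordinate is an increment of $v_i$, and at most $|B|$ coordinates are nonzero. Hence $\|a_B\|_2\le2\sqrt{|B|}$.

Let $w$ be the power of two in $[32V,64V)$. For $0\le j\le\log_2w$, split the list into consecutive blocks of length $w2^{-j}$, discarding an incomplete last block. There are at most $n2^j/32$ such blocks. Give each the threshold $\gamma_j=4\sqrt{j\ln4}$. Then
$$
\sum_Be^{-\gamma_B^2/16}\le\frac n{32}\sum_{j\ge0}2^{-j}=\frac n{16}.
$$

The vector $(v_i(t))_i$ equals $a_B$ for a prefix $B$ of the list. A prefix is a disjoint union of blocks with $j=0$, whose threshold is zero, and at most one block for each $j\ge1$. The error is therefore at most
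$$
\sum_{j\ge1}2\gamma_j\sqrt{w2^{-j}}=O(\sqrt V).
$$
For the algorithmic version, take $\varepsilon=1/(20n)$ and round the nearly integral coordinates. This adds at most $1$ to the error. ∎

### C. Proof of Proposition 2

Let $u$ be admissible. By (8) we have $|z|\le2$. By A1, each ON or OFF interval lasts at most $20$. A *cycle* is an interval $[a,b]$ between consecutive starts, and its length $D=b-a$ lies in $[0.95,40]$. The cycles cover $[0,T]$ except for a total length of at most $80$.

*Step 1: the area of a cycle.* Write $z_a=z(a)$ and $z_b=z(b)$. By (5), the ON duration $\lambda$ and the area $A=\int_a^bz\,dt$ satisfy
$$
\int_0^\lambda e^{\alpha t}dt=e^{\alpha D}z_b-z_a+\frac12\int_0^De^{\alpha t}dt,\qquad
\alpha A=\lambda-\frac D2-z_b+z_a .
$$
On any fixed bounded box, these equations define functions $\lambda_\alpha$ and $A_\alpha$ of $(D,z_a,z_b)$ that are jointly analytic in all variables for $\alpha$ near $0$. Expansion at $\alpha=0$ gives
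$$
\lambda_0=\frac D2+z_b-z_a,\qquad A_0=\frac{D^2}8+\frac{D(z_a+z_b)}2-\frac{(z_b-z_a)^2}2 .
$$

Describe the cycle by $\xi=(\tau,\tau',\eta,\eta')$, where
$$
a=\psi(\tau),\qquad b=\psi(\tau'),\qquad \eta=z_a-\zeta(\tau),\qquad \eta'=z_b-\zeta(\tau').
$$
Put $h=\tau'-\tau$ and $S=\eta+\eta'$. For small $\alpha$, (5)–(8) give $\eta,\eta'\le2$ and
$$
0.9\le h\le41,\quad |\eta'-\eta|\le0.6h,\quad \eta\ge0.4\operatorname{dist}(\tau,\Lambda),\quad \eta'\ge0.4\operatorname{dist}(\tau',\Lambda). \tag{11}
$$
The area of the cycle is
$$
F(\xi)=A_\alpha\big(\psi(\tau')-\psi(\tau),\ \eta+\zeta(\tau),\ \eta'+\zeta(\tau')\big).
$$
We compare it with
$$
F_0(\xi)=A_0\big(h,\eta-\tfrac18,\eta'-\tfrac18\big)=\frac{h(h-1)}8+\frac{hS}2-\frac{(\eta'-\eta)^2}2 .
$$
By (6) and the chain rule, $F-F_0$ has Lipschitz constant $O(\alpha)$ on the convex set $\{0\le h\le41,\ 0\le\eta,\eta'\le2\}$.

*Step 2: linear growth of the area.* We claim that (11) implies
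$$
F_0(\xi)\ge\frac{S+|h-1|}{100}. \tag{12}
$$
Since $(\eta'-\eta)^2\le0.6hS$, we have $F_0\ge h(h-1)/8+0.2hS$. This proves (12) when $h\ge1$. If $0.9\le h<1$, then
$$
1-h=\operatorname{dist}(h,\tfrac12\mathbb Z)\le\operatorname{dist}(\tau,\Lambda)+\operatorname{dist}(\tau',\Lambda)\le2.5S,
$$
so it suffices to show that $F_0\ge0.035S$. There are two cases.

- If $S\ge0.2$, then $F_0\ge-0.0125+0.18S\ge0.1S$.
- If $S<0.2$, then $(\eta'-\eta)^2\le S^2$ gives $F_0\ge-2.5S/8+S(h-S)/2\ge0.0375S$.

This proves (12).

Label the cycle with a point $l\in\Lambda$ nearest to $\tau$. The point $\xi^*=(l,l+1,0,0)$ describes the cycle of $u^+$ or $u^-$ that starts at $\psi(l)$. Call it the *reference cycle*, and put $\rho=\|\xi-\xi^*\|_1$. By (11),
$$
\rho\le2|\tau-l|+|h-1|+S\le6(S+|h-1|).
$$
Since $F_0(\xi^*)=0$, (12) and Step 1 give, for small $\alpha$,
$$
F(\xi)\ge F(\xi^*)+\rho/700. \tag{13}
$$

*Step 3: summation over cycles.* Group the cycles of $u$ into maximal *runs* with labels $l,l+1,l+2,\dots$. The last cycle of each run, except possibly the final run, has $|\tau'-l-1|\ge\frac14$. There are therefore at most $1+4\sum\rho$ runs, where the sum is over all cycles.

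Over one run, the reference areas add up to the integral of $z^+$ or $z^-$ between two starts of the corresponding control. Between two such starts, both $\int(u^\pm-\frac12)$ and the increment of $z^\pm$ are $O(\alpha^2)$. By (5), that integral is $O(\alpha)$, however long the run is. Summing (13), we obtain for small $\alpha$
$$
\int_0^Tz\,dt\ge\frac1{700}\sum\rho-O(\alpha)\Big(1+4\sum\rho\Big)-O(1)\ge\frac1{1000}\sum\rho-O(1).
$$
Since $\alpha\int_0^Tz\,dt=\int_0^T(u-\frac12)\,dt-z(T)$, it follows that
$$
\sum\rho\le\frac{1000}\alpha\int_0^T\big(u-\tfrac12\big)\,dt+O(1/\alpha). \tag{14}
$$

*Step 4: the signs.* On each cycle, let $s(t)$ be the sign of its reference cycle. Extend $s$ constantly to the two ends of the horizon, or take $s\equiv1$ if there are no cycles. It changes only between runs, so at most $4\sum\rho$ times.

The two endpoints of a cycle and its switch-off time are Lipschitz functions of $\xi$. Hence $\int_a^b|u-u^{s(t)}|\,dt=O(\rho)$ on each cycle. Set $s_k=s(k)$. Each unit period in which $s$ changes adds at most $1$ to the integral in the proposition. The left side of the claimed inequality is thus $O(1+\sum\rho)$, and (14) completes the proof. ∎

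### D. Proof of Lemma 3

We use the bounded differences inequality [15]. If $Y$ is a function of $n$ independent variables, and changing one variable changes $Y$ by at most $2$, then each one-sided deviation of size $t$ from $\mathbb EY$ has probability at most $e^{-t^2/(2n)}$.

For $r\in[R]$, let $\phi_r(v)=\sin(2\pi Rv)$ on $[(r-1)/R,r/R]$, and $\phi_r=0$ elsewhere. Define a seminorm on arrays by
$$
W(s)=\sum_{k=0}^{K-1}\sum_{r=1}^R\Big|\sum_is_{ik}\phi_r(\theta_{ik})\Big| .
$$
The inner sum equals $-\int_0^1\phi_r'G_k\,dv$. Therefore
$$
W(s)\le2\pi R\sum_k\int_0^1|G_k|\,dv. \tag{15}
$$

*Step 1: signs that do not change.* Fix a sign array that is constant in $k$. Each inner sum $Z$ has mean zero and variance $\sigma^2=N/(2R)\ge\frac12$. Also $\mathbb EZ^4\le\sigma^2+3\sigma^4\le5\sigma^4$. Hölder's inequality gives $\mathbb E|Z|\ge\sigma/\sqrt5$, so $\mathbb EW\ge K\sqrt{NR/10}$.

Changing one of the $NK$ variables $\theta_{ik}$ changes $W$ by at most $2$. Hence $W<\frac12K\sqrt{NR/10}$ has probability at most $e^{-KR/80}\le e^{-2N}$. There are $2^N$ arrays of this kind. With probability at least $1-e^{-N}$, all of them satisfy
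$$
W(s)\ge0.15K\sqrt{NR}. \tag{16}
$$

*Step 2: the effect of a few changes.* Put $a=10^{-5}N$. For $0\le j\le\log_2K$, divide the $K$ periods into $2^j$ equal blocks. For $j\ge1$, let $\mathcal D_j$ be the set of arrays with entries in $\{0,\pm1\}$ that are constant on each of the $N2^j$ load–block pairs and nonzero on at most $a$ of them. Then
$$
|\mathcal D_j|=\sum_{l\le a}\binom{N2^j}l2^l\le2^{ja}(1+2^{1-j})^{N2^j}\le2^{ja}e^{2N}.
$$
Since $KR\ge160N$, this gives $2^{KR}|\mathcal D_j|\le e^{jKR}$.

For fixed $\Delta\in\mathcal D_j$ and fixed signs $\varepsilon_{kr}$, the quantity
$$
\sum_{i,k}\Delta_{ik}\sum_r\varepsilon_{kr}\phi_r(\theta_{ik})
$$
is a sum of at most $aK2^{-j}$ independent centered variables in $[-1,1]$. It exceeds $t_j:=2K\sqrt{aRj2^{-j}}$ with probability at most $e^{-2jKR}$. Take a union bound over $\Delta$, $\varepsilon$ and $j$. With probability at least $1-e^{-N}$, we have $W(\Delta)\le t_j$ for all $j\ge1$ and all $\Delta\in\mathcal D_j$.

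*Step 3: conclusion.* Suppose that the events of Steps 1 and 2 both hold, and let $B(s)\le a$. Obtain $s^{(j)}$ by freezing $s$ at its first value on each of the $2^j$ blocks. Then $s^{(0)}$ is constant in $k$, and $s^{(\log_2K)}=s$.

We have $\frac12(s^{(j)}-s^{(j-1)})\in\mathcal D_j$, because distinct nonzero load–block pairs require distinct changes of $s$. Using (16) and $\sum_{j\ge1}\sqrt{j2^{-j}}<5$, we get
$$
W(s)\ge W(s^{(0)})-2\sum_jt_j\ge\big(0.15-20\sqrt{10^{-5}}\big)K\sqrt{NR}\ge\frac{K\sqrt{NR}}{16}.
$$
By (15), every sign array therefore satisfies
$$
B(s)>10^{-5}N\qquad\text{or}\qquad\sum_k\int_0^1|G_k|\ge\frac K{32\pi}\sqrt{\frac NR}.
$$
Since $N>KR/320$ and $N^{1/3}\le R\le2N^{1/3}$, either alternative gives the claimed bound $c_1KN^{1/3}$. ∎
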